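\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Op}{O_\prec}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{frontmatter}

\title{Bent line regression beyond first order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The change point of a bent line is commonly estimated by Muggeo's linearization algorithm and reported with a Wald interval. We analyze both steps, for least squares and, without moment conditions on the errors, for Wilcoxon rank regression. If the other covariates have linear regressions on the threshold variable, the algorithm comes within $n^{-1+\delta}$ of the global minimizer in $\log_2\log n+O(1)$ steps from every start. Nevertheless, with a positive limiting probability it has no fixed point and cycles forever. We find this probability, which tends to $1/2$ as the bend becomes small. We then derive Edgeworth expansions for the Wald and likelihood ratio statistics. They contain non-polynomial terms, so both two-sided confidence sets undercover by explicit amounts of order $n^{-1/2}$. At the normal quantile $z$ the Wald error is $3z^2/2$ times the likelihood ratio error, whatever the design and the error law. This explains an empirical finding of Hinkley (1969, 1971). A correction that only requires counting design points removes both errors.
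\end{abstract}

\end{frontmatter}

\section{Introduction}

Many responses in ecology, epidemiology and economics follow one straight line up to a threshold and a different one beyond it. When the two lines meet at the threshold, the model is called a bent line, and the position of the bend is usually the quantity of scientific interest. A standard analysis follows Muggeo (2003). One linearizes the model at a trial change point, fits a linear regression, updates the change point, and repeats. The result is reported with a Wald interval. Zhang and Li (2017) made this procedure resistant to heavy tails by using the rank dispersion of Jaeckel (1972) in each step.

First-order theory for the bent line is well developed. Feder (1975a,b) proved that the least squares estimator is asymptotically normal and that the likelihood ratio has a chi-squared limit. Later work includes Hansen (2017), Hidalgo et al.\ (2019) and, for quantiles, Zhong et al.\ (2022). This theory leaves two familiar features of the procedure unexplained.

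The first is the behavior of the iteration. It is a version of the hinge finding algorithm of Breiman (1993), which Pucar and Sj\"oberg (1998) identified as a Newton method that can fail to converge. Hudson (1966) had already noted that the best join may lie at a design point, where it need not be the intersection of two separately fitted lines. Related algorithms have guarantees from a good initial value (Ghosh et al., 2022; Kanj and Lee, 2026), but Hahn et al.\ (2025) list Muggeo's method among those that lack a theory. We know of no result on how often it fails.

The second is coverage. Hinkley (1969, 1971) found by simulation that the normal approximation for the estimated change point is poor while the chi-squared approximation for the likelihood ratio is good, and he proposed a better approximation to the law of the estimator under Gaussian errors. The nominal 95\% rank-based intervals of Zhang and Li cover the change point only 90--93\% of the time. Existing remedies include conditional inference under Gaussian errors (Knowles et al., 1991; Siegmund and Zhang, 1994), the bootstrap (Hansen, 2017) and smoothed scores (Muggeo, 2017). As far as we know, the order, sign and size of the coverage error have not been determined, even for least squares.

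In this article we address both questions through one expansion of the map that updates the change point. On the scale $1$, the map moves every point toward the truth, which gives global convergence up to a small error. On the scale $n^{-1/2}$, it has a bias whose second derivative jumps at the true change point, which causes the undercoverage. On the scale $n^{-1}$, it is a compound Poisson process that may jump over the diagonal, which causes the cycles.

Several tools are borrowed. The global argument counts sign changes, as for Chebyshev systems (Karlin and Studden, 1966). We handle the minimizer by a switching relation (Groeneboom, 1985), and we smooth with a reserved block of observations, as is done for $U$-statistics (Bickel et al., 1986). Compound Poisson limits are familiar from models with a jump (Chan, 1993). Non-polynomial Edgeworth terms occur for the double exponential location model (Akahira and Takeuchi, 1981).

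Section~2 states the results, Section~3 compares them with published simulations, and Section~4 notes what remains open. The conditions and all proofs are in Appendix~A.

\section{Methodology}

\subsection{Model and estimators}

We observe independent copies $(Y_i,X_i,Z_i)$, $i\le n$, of
\[
Y=\alpha^\top X+\beta Z+\gamma(Z-\tau)_++e,\qquad \gamma\ne0 .
\]
The scalar $Z$ has density $g$, and the vector $X$ may be absent. The error $e$ absorbs the intercept, is independent of $(X,Z)$, and has distribution function $F$ and density $f$. The change point is sought in a compact interval $\Gamma$.

For a trial value $t\in\Gamma$ and $b=(b_1^\top,b_2,b_3,b_4)^\top$, put
\begin{align*}
V_t&=\big(X^\top,\ Z,\ (Z-\tau)\ind\{Z>t\},\ -\ind\{Z>t\}\big)^\top,\\
D_n(b,t)&=\frac1{2n(n-1)}\sum_{i\ne j}\rho\big\{(Y_i-b^\top V_{t,i})-(Y_j-b^\top V_{t,j})\big\}.
\end{align*}
Centering at $\tau$ is only a choice of basis and affects none of the estimators. We treat two losses together, each with a constant $\lambda$ and a score $\ve$:
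\[
\begin{array}{llll}
\text{(LS)}&\rho(u)=u^2/2,&\lambda=1,&\ve=e-\E e;\\[2pt]
\text{(R)}&\rho(u)=|u|,&\lambda=2\int f^2,&\ve=\{2F(e)-1\}/\lambda .
\end{array}
\]
Case (LS) is least squares with an intercept. In case (R), $D_n$ is proportional to Jaeckel's dispersion with Wilcoxon scores.

The fit $b^\top V_t$ is continuous at $t$ when $b_4=(t-\tau)b_3$. Let $\wt b(t)$ minimize $D_n(\cdot,t)$ under this constraint, and let $P_n(t)$ be the minimum. The estimator $\wh\tau$ is any minimizer of $P_n$ on $\Gamma$, and $\wh\gamma=\wt b_3(\wh\tau)$.

The design points cut $\Gamma$ into \emph{cells}, on each of which the set $\{i:Z_i>t\}$ is constant. Let $\wh b(t)$ be an unconstrained minimizer of $D_n(\cdot,t)$, chosen once for each cell. The iterations of Muggeo and of Zhang and Li then take the following form.

\medskip
\noindent\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1.} Choose $t^{(0)}\in\Gamma$ and set $t^{(k+1)}=M_n(t^{(k)})$, where
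\[
M_n(t)=\tau+\wh b_4(t)/\wh b_3(t)
\]
is the point at which the lines fitted on the two sides of $t$ intersect.
\end{minipage}}
\medskip

Let $\sigma^2=\E\ve^2$, $\Sigma_t=\Cov(V_t)$, and let $H$ be the last diagonal entry of $\Sigma_\tau^{-1}$. Define
\begin{equation}\label{const}
\omega=\frac{\sigma\sqrt H}{|\gamma|},\qquad \kappa=\frac{g(\tau)H\omega}{4}>0 .
\end{equation}
The limit law of $\sqrt n(\wh\tau-\tau)$ is $N(0,\omega^2)$.

\subsection{Convergence of the iterative procedure}

Call $\Gamma$ \emph{admissible} in either of two situations. In the first, $\E(X\mid Z)$ is affine in $Z$ and $\Gamma$ is arbitrary. This includes an absent $X$ and an $X$ independent of $Z$. In the second, $X$ is arbitrary and $\Gamma$ is a sufficiently short fixed interval centered at $\tau$.

\begin{theorem}\label{thm1}
Assume the conditions of Appendix A, and let $\Gamma$ be admissible. For every $\delta>0$ there is a constant $C_\delta$ such that, for every $D>0$, the following holds with probability $1-O(n^{-D})$. For all $t^{(0)}\in\Gamma$, the iterates stay in $\Gamma$ and
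\[
|t^{(k)}-\wh\tau|\le n^{-1+\delta}\qquad\text{for all }k\ge\log_2\log n+C_\delta .
\]
\end{theorem}

So a few linear fits solve a nonconvex problem to an accuracy far below the statistical error, and the exact search for $\wh\tau$ can then be confined to $O(n^\delta)$ cells.

The iterates themselves need not converge. Since $M_n$ takes finitely many values, they either reach a fixed point or enter a cycle. Let $N_n$ be the number of fixed points of $M_n$ in $\Gamma$. Let $S_j$ be a sum of $j$ independent copies of $g(\tau)H\ve/\gamma$, and put
\begin{equation}\label{mu}
\mu=\sum_{j\ge1}\E\Big[\frac{S_j^{\,j}\exp(-S_j)}{j!}\ind\{S_j>0\}\Big],\qquad \pi_0=\frac{\mu}{1+\mu}.
\end{equation}

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, $0<\pi_0<1$ and
\[
P(N_n=0)\to\pi_0,\qquad P(N_n=k)\to(1-\pi_0)^2\pi_0^{k-1}\quad(k\ge1).
\]
For a fixed design and error law, $\pi_0\to1/2$ as $\gamma\to0$.
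\end{theorem}

\textit{Remark 1.} With probability tending to $\pi_0$, Algorithm 1 cycles from \emph{every} start in $\Gamma$. More data shrink the cycles, by Theorem \ref{thm1}, but do not remove them. In case (R) the score $\ve$ is uniform, so $\pi_0$ depends on the model only through $g(\tau)H\sigma/|\gamma|$.

\subsection{Coverage of confidence sets for the change point}

Let $\wh e_i$ be the residuals of the continuous fit at $\wh\tau$. In case (LS), $\wh\sigma^2$ is their sample variance. In case (R), we use an estimator of the type of Koul et al.\ (1987), with a constant $c_0>0$:
\[
\frac1{\sqrt{12}\,\wh\sigma}=\frac{\sqrt n}{2c_0\,n(n-1)}\sum_{i\ne j}\ind\{|\wh e_i-\wh e_j|\le c_0n^{-1/2}\}.
\]
Put $\wh\lambda=1$ in case (LS) and $\wh\lambda=1/(\sqrt3\,\wh\sigma)$ in case (R). Let $\wh H$ be the last diagonal entry of the inverse sample covariance matrix of $(X^\top,Z,(Z-\wh\tau)_+,-\ind\{Z>\wh\tau\})^\top$. Define
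\[
\SE=\frac{\wh\sigma}{|\wh\gamma|}\sqrt{\frac{\wh H}{n}},\qquad
\LR(t)=\frac{2n\{P_n(t)-P_n(\wh\tau)\}}{\wh\lambda\wh\sigma^2}.
\]
Here $\SE$ is the standard error reported by the linearization method. Up to a factor $1+O(n^{-1})$, $\LR$ is the $F$ form of the Gaussian likelihood ratio in case (LS), and the drop in dispersion statistic in case (R). Write
\[
T_n=(\wh\tau-\tau)/\SE,\qquad \wt T_n=\sgn(\wh\tau-\tau)\sqrt{\LR(\tau)},
\]
and let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{theorem}\label{thm3}
Assume the conditions of Appendix A; $\Gamma$ need not be admissible. There are even polynomials $p_1,p_2$ of degree at most two such that, uniformly on compact subsets of $\{x\neq0\}$,
\begin{align*}
P(T_n\le x)&=\Phi(x)+n^{-1/2}\phi(x)\{p_1(x)-\kappa\,x|x|\}+o(n^{-1/2}),\\
P(\wt T_n\le x)&=\Phi(x)+n^{-1/2}\phi(x)\{p_2(x)-\tfrac23\kappa\,\sgn x\}+o(n^{-1/2}).
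\end{align*}
Consequently, for $z>0$,
\begin{align}
P(|\wh\tau-\tau|\le z\,\SE)&=2\Phi(z)-1-2\kappa z^2\phi(z)\,n^{-1/2}+o(n^{-1/2}),\label{wald}\\
P\{\LR(\tau)\le z^2\}&=2\Phi(z)-1-\tfrac43\kappa\,\phi(z)\,n^{-1/2}+o(n^{-1/2}).\label{lr}
\end{align}
\end{theorem}

\textit{Remark 2.} In smooth models only the even polynomials appear, and they cancel in two-sided coverage. Here both sets undercover at order $n^{-1/2}$, for every design and error law allowed by the conditions. The ratio of the two errors tends to $3z^2/2$, which is $5.76$ at the 95\% level. No single Bartlett factor repairs \eqref{lr} at all levels, since a factor contributes a multiple of $z\phi(z)$.

The constant $\kappa$ involves $g(\tau)$, but the Wald interval itself provides a window in which to estimate it.

\medskip
\noindent\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 2.}
\begin{enumerate}
\item Count the number $K_n$ of $Z_i$ in $\wh\tau\pm z\,\SE$, and put $\wh c=\wh HK_n/(8n)$.
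\item Report $\wh\tau\pm z(1+\wh c\,)\,\SE$, or $\{t:\sqrt{\LR(t)}\le z+2\wh c/(3z)\}$.
\end{enumerate}
\end{minipage}}

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm3}, both sets in Algorithm 2 have coverage $2\Phi(z)-1+o(n^{-1/2})$.
\end{corollary}

\section{Comparison with simulation studies}

We ran no new simulations, but \eqref{wald} has no free constant and can be compared with Table~1 in the arXiv version of Zhang and Li (2017). There $n=200$, $Z$ is uniform on $(-2,2)$, $\tau=0.5$ and $\gamma=-4$. For a uniform design without $X$, $H=4/P(Z\le\tau)+4/P(Z>\tau)$, which here equals $256/15$. The predicted coverage of the 95\% Wald interval is therefore $0.95-0.0350\,\sigma$.

\begin{center}
\begin{tabular}{llccc}
\hline\hline
Loss&Errors&$\sigma$&Predicted&Reported\\
\hline
(LS)&normal&1.000&0.915&0.916\\
(R)&normal&1.023&0.914&0.916\\
(R)&$t_3$&1.257&0.906&0.931\\
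(R)&normal with 10\% Cauchy&1.079&0.912&0.903\\
\hline
\end{tabular}
\end{center}

These are the four settings that satisfy our conditions. The Monte Carlo standard error is about $0.009$. Three predictions are within about one standard error, and the $t_3$ prediction is too low by almost three. The comparison is approximate, since those simulations use the output of the iteration in place of $\wh\tau$. For the same design with normal errors, \eqref{mu} gives $\pi_0\approx0.28$ in case (LS) and $\pi_0\approx0.29$ in case (R).

\section{Discussion}

The linearization algorithm reaches a tiny neighborhood of the optimum very quickly, and cycling inside that neighborhood is normal behavior for a correctly specified model. The usual intervals are too short by an amount that is easy to estimate.

Three questions remain. Theorem \ref{thm2} gives the probability that a fixed point exists, which is only an upper bound on the probability of reaching one from a given start. Theorem \ref{thm3} concerns the exact minimizer and a fixed $\gamma\ne0$, and is not claimed for the last iterate or uniformly as $\gamma\to0$. Finally, our global argument uses the convexity of a single bend, so several change points need a different idea.

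\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\textit{Regularity conditions.}
\begin{description}
\item[(A1)] $f$ is positive, with two bounded derivatives. In case (LS) only, $e$ has moments of all orders.
\item[(A2)] $Z$ has support $[z_0,z_1]$, and $g$ is bounded and positive on $(z_0,z_1)$. If present, $X$ is bounded and $\E\,\Cov(X\mid Z)$ is positive definite.
\item[(A3)] $\Gamma\subset(z_0,z_1)$, and $\tau$ is interior to $\Gamma$.
\item[(A4)] $g(z)$ and $\E(X\mid Z=z)$ are Lipschitz near $\tau$.
\end{description}
These imply that $\Sigma_t$ is uniformly positive definite on $\Gamma$ and has a Lipschitz derivative near $\tau$.

\medskip
\textit{Notation.} Write $O_i=(X_i,Z_i,e_i)$. The letter $C$ is a generic constant, and $c_1,c_2,\dots$ depend only on the model. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Following Erd\H os et al.\ (2013), we write $A\prec B$ or $A=\Op(B)$ if $|A|\le n^\delta B$ w.o.p.\ for every $\delta>0$.

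A symmetric kernel $q$ is \emph{degenerate} if $\E\{q(O_1,O_2)\mid O_1\}=0$. Suppose each moment of a function $a$ and of a degenerate kernel $q$ is bounded in $n$. Rosenthal's inequality and its version for $U$-statistics (Gin\'e et al., 2000) give
\begin{equation}\label{ros}
\frac1n\sum_i\{a(O_i)-\E a\}\prec\frac{\|a\|_2}{\sqrt n}+\frac1n,\qquad
\frac1{n^2}\sum_{i\ne j}q(O_i,O_j)\prec\frac{\|q\|_2}{n}+\frac1{n^{3/2}} .
\end{equation}
A \emph{linear term} is an average $n^{-1}\sum_ia(O_i)$ with $\E a=0$. A \emph{quadratic term} is a constant plus $n^{-1}\sum_{i\ne j}q(O_i,O_j)$ with $q$ degenerate. In both definitions the function has all moments and does not depend on $n$. The product of two linear terms, multiplied by $n$, is a quadratic term plus $\Op(n^{-1/2})$.

Let $\iota_3,\iota_4$ be the unit vectors for $b_3,b_4$. Put $b_0=(\alpha^\top,\beta,\gamma,0)^\top$, $\theta=b-b_0$, $\bar V_t=V_t-\E V_t$ and $\chi_{t,t'}=\ind\{Z>t\}-\ind\{Z>t'\}$. Then
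\[
Y-b^\top V_t=e+m,\qquad m=r_t-\theta^\top V_t,\qquad r_t=\gamma|Z-\tau|\,|\chi_{\tau,t}| .
\]
A subscript $12$ denotes the difference between observations 1 and 2. Let $h_1(u)=\E\rho'(u-e)$ and $h(u)=\E h_1(e+u)$. Then $h_1(e)=\lambda\ve$, and $h_1',h_1''$ are bounded. The function $h$ is odd, $h'$ is positive, bounded and continuous, and $h(u)=\lambda u+O(|u|^3)$.

Let $U_n(b,t)$ be the $U$-statistic with kernel $\frac12\rho'(e_{12}+m_{12})V_{t,12}$. Its mean is $U(b,t)=-\nabla_bD(b,t)$, where
\[
D(b,t)=\tfrac12\E\int_0^{m_{12}}h(u)\,du .
\]
We say that a bound holds \emph{locally} if it holds uniformly over any range, possibly random, in which $\theta$, $t-\tau$ and $t'-\tau$ are $\Op(n^{-1/2})$.

\begin{lemma}\label{L1}
(i) Uniformly for bounded $b$ and $t\in\Gamma$,
\[
D_n(b,t)-D_n(b_0,\tau)-D(b,t)\prec n^{-1/2},\qquad U_n(b,t)-U(b,t)\prec n^{-1/2},
\]
and every subgradient of $D_n(\cdot,t)$ at $b$ equals $-U_n(b,t)+\Op(n^{-3/2})$. Also, uniformly in $t,t'\in\Gamma$,
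\begin{equation}\label{walk}
\textstyle\sum_i\ve_i\chi_{t,t',i}\prec1+\sqrt{n|t'-t|}.
\end{equation}
(ii) There are a matrix $A_n$ of linear terms and a degenerate $U$-statistic $G_n$ with a fixed kernel such that, locally,
\[
\lambda^{-1}U_n(b,t)=\frac1n\sum_i\ve_i\bar V_{t,i}+\Cov(V_t,r_t)+G_n-(\Sigma_t+A_n)\theta+\Op(n^{-5/4}).
\]
\end{lemma}

\begin{proof}
First fix the arguments. The displays in (i) follow from Hoeffding's decomposition and \eqref{ros}. For (ii), let $|\theta|,|t-\tau|\le\varrho=n^{-1/2+\delta}$ and consider the three parts of the decomposition.

The mean is $\frac12\E h(m_{12})V_{t,12}=\lambda\Cov(V_t,r_t)-\lambda\Sigma_t\theta+O(\varrho^3)$. The linear part is the centered average of
\begin{align*}
\E\{h_1(e_1+m_{12})V_{t,12}\mid O_1\}={}&\lambda\ve_1\bar V_{t,1}-h_1'(e_1)\E(V_{\tau,12}V_{\tau,12}^\top\mid O_1)\,\theta\\
&+O(\varrho^2+\varrho|\chi_{\tau,t,1}|).
\end{align*}
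The second term defines $A_n$. Since $\E|\chi_{\tau,t}|\le C\varrho$, the third contributes $\Op(n^{-5/4+2\delta})$ by \eqref{ros}. Finally, the kernels at $(b,t)$ and $(b_0,\tau)$ differ by $O(\sqrt\varrho)$ in $L^2$, because $e_{12}$ and $Z$ have bounded densities. So their degenerate parts differ by $\Op(\sqrt\varrho/n)$. We let $\lambda G_n$ be the degenerate part at $(b_0,\tau)$.

For uniformity, take a union bound over a grid of mesh $n^{-A}$, with $A$ arbitrarily large. With probability $1-O(n^{2-A})$, every $t$ is within $n^{-A}$ of a grid point in its own cell. Moving $t$ there leaves all $V_{t,i}$ unchanged and changes expectations by $O(n^{-A})$. Moving $b$ to the grid is also negligible, except for sign changes in $U_n$ in case (R). These involve only pairs with $|e_{12}+m_{12}|\le Cn^{-A}$ at the grid point. That event has conditional probability $O(n^{-A})$ given $O_1$, so the fraction of such pairs is $\Op(n^{-3/2})$ by \eqref{ros}. The same pairs include all ties at $b$, which proves the claim about subgradients.
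\end{proof}

Define $w_t=\gamma^{-1}\iota_4^\top\Sigma_t^{-1}\bar V_t$ and $B(t)=\E(w_tr_t)$. For $|t-\tau|,|t'-\tau|\le\varrho$ and $u=t-\tau$, we have
\begin{align}
w_{t'}-w_t&=(H/\gamma)\chi_{t,t'}+O(|t'-t|+\varrho|\chi_{t,t'}|),\label{dw}\\
\E(\ve w_t)^2&=\omega^2+c_1u+O(u^2),\label{var}\\
B(t)&=\tfrac14g(\tau)H\,u|u|+c_2u^2+O(|u|^3).\label{bias}
\end{align}
The first two follow from $V_{t'}-V_t=\chi_{t,t'}\{\iota_4-(Z-\tau)\iota_3\}$ and the smoothness of $\Sigma_t$. For the third, let $w^-=\lim_{z\uparrow\tau}\E(w_\tau\mid Z=z)$. For $z$ between $\tau$ and $t$, $\E(w_t\mid Z=z)$ equals $w^-+O(|u|)$ if $u>0$, and $w^--H/\gamma+O(|u|)$ if $u<0$. Integrating against $\gamma|z-\tau|g(z)$ gives \eqref{bias}.

\begin{lemma}\label{L2}
(i) The minimizer $b(t)$ of $D(\cdot,t)$ is unique and continuous in $t$, and $|b(t)-b_0|\le C(t-\tau)^2$. Moreover $\sup_\Gamma|\wh b(t)-b(t)|\prec n^{-1/2}$ and $\wh\tau-\tau\prec n^{-1/2}$.

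(ii) There are a quadratic term $Q_n$ and a linear term $\mathcal L_n$ such that, locally,
\begin{align}
M_n(t)-\tau&=\frac1n\sum_i\ve_iw_{t,i}+B(t)+\frac{Q_n}n+\Op(n^{-5/4}),\label{M}\\
M_n(t')-M_n(t)&=\frac H{\gamma n}\sum_i\ve_i\chi_{t,t',i}+\Op(n^{-1/2}|t'-t|+n^{-5/4}),\label{dM}\\
M_n(t)-\wh\tau&\prec\sqrt{|t-\wh\tau|/n}+1/n,\label{contr}
\end{align}
and, for almost every $t$,
\begin{equation}\label{dP}
P_n'(t)=\frac{\lambda\gamma^2}H\{1+\mathcal L_n+c_3(t-\tau)\}\{t-M_n(t)\}+\Op(n^{-5/4}).
\end{equation}
W.o.p., $P_n$ is Lipschitz.

(iii) Each of $\wh\sigma-\sigma$ and $\sqrt n\,\SE-\omega$ is a linear term plus $\Op(n^{-3/4})$.
\end{lemma}

\begin{proof}
(i) Uniformly in $t$, $D(\cdot,t)$ tends to infinity with $|b|$ and is strongly convex on bounded sets. Hence $b(t)$ is unique and continuous, and $|b-b(t)|\le C|U(b,t)|$ for bounded $b$. Also $|U(b_0,t)|\le C\E|r_t|\le C(t-\tau)^2$.

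The point $b=0$ satisfies every constraint. So by convexity and Lemma \ref{L1}(i), all $\wh b(t)$ and $\wt b(t)$ lie in a fixed ball w.o.p. This makes $P_n$ Lipschitz. Since $U_n(\wh b(t),t)\prec n^{-3/2}$, the bound on $\wh b(t)-b(t)$ follows.

Among continuous fits, $D$ vanishes only at $(b_0,\tau)$. So $(\wt b(\wh\tau),\wh\tau)$ lies in any fixed neighborhood of that point w.o.p. With $d_t=\iota_4-(t-\tau)\iota_3$, the constraint reads $d_t^\top b=0$. Thus there is a multiplier $\nu_t$ with
\begin{equation}\label{mult}
U_n(\wt b(t),t)=\nu_td_t+\Op(n^{-3/2}).
\end{equation}
Moving the bend from $t$ to $t+s$ within a cell, with $b_1,b_2,b_3$ fixed, adds $sb_3\iota_4$ to $b$. At $\wt b(t)$, the one-sided derivatives of the dispersion in $s$ are therefore $-\wt b_3(t)\nu_t+\Op(n^{-3/2})$. If $t$ is a design point, one residual behaves differently, which adds $\Op(1/n)$.

Optimality of $\wh\tau$ now gives $\nu_{\wh\tau}\prec1/n$, and so $\wt b(\wh\tau)-b(\wh\tau)\prec n^{-1/2}$. Hence
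\[
|\wh\tau-\tau|=|\wt b_4(\wh\tau)/\wt b_3(\wh\tau)|\le C(\wh\tau-\tau)^2+\Op(n^{-1/2}),
\]
which proves (i).

(ii) Solve the expansion in Lemma \ref{L1}(ii) for $\wh\theta=\wh b(t)-b_0$, and use
\[
M_n(t)-\tau=\wh\theta_4/\gamma-\wh\theta_3\wh\theta_4/\gamma^2+\Op(n^{-3/2}).
\]
By \eqref{ros}, $n^{-1}\sum_i\ve_i(\bar V_{t,i}-\bar V_{\tau,i})\prec n^{-3/4}$. So $\wh\theta$ is a linear term plus $\Op(n^{-3/4})$, and $t$ may be replaced by $\tau$ in all products. This gives \eqref{M}. Then \eqref{dM} follows from \eqref{dw}, \eqref{bias} and \eqref{ros}.

Locally, $b^\circ=b_0+\gamma(t-\tau)\iota_4$ satisfies the constraint and $U(b^\circ,t)\prec n^{-1/2}$. Strong convexity on the constraint space and \eqref{mult} give $\wt b(t)-b^\circ\prec n^{-1/2}$. Subtracting the expansions of $U_n$ at $\wt b(t)$ and $\wh b(t)$ then yields
\begin{equation}\label{diff}
\wh b(t)-\wt b(t)=\lambda^{-1}\nu_t(\Sigma_t+A_n)^{-1}d_t+\Op(n^{-5/4}).
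\end{equation}
Multiplying by $d_t^\top$, we obtain
\[
\wh b_3(t)\{M_n(t)-t\}=\lambda^{-1}\nu_t\,d_t^\top(\Sigma_t+A_n)^{-1}d_t+\Op(n^{-5/4}).
\]
In particular $M_n(\wh\tau)-\wh\tau\prec1/n$. With \eqref{dM} and \eqref{walk}, this proves \eqref{contr}.

The dispersion along the path in (i) is at least $P_n(t+s)$, with equality at $s=0$. So $P_n'(t)=-\wt b_3(t)\nu_t+\Op(n^{-3/2})$ almost everywhere. Each of $\wh b_3(t)$, $\wt b_3(t)$ and $d_t^\top(\Sigma_t+A_n)^{-1}d_t$ equals its limit, plus a linear term, plus a multiple of $t-\tau$, plus $\Op(n^{-3/4})$. The limits are $\gamma$, $\gamma$ and $H$. This gives \eqref{dP}.

(iii) By \eqref{M}, \eqref{contr} and \eqref{diff}, $\wh\tau-\tau$ and $\wh\gamma-\gamma$ have the stated form. So does $\wh H-H$. Indeed $\wh H=d_{\wh\tau}^\top\wh\Sigma_{\wh\tau}^{-1}d_{\wh\tau}$, and the sample covariance satisfies $\wh\Sigma_t-\Sigma_t=\wh\Sigma_\tau-\Sigma_\tau+\Op(n^{-3/4})$ locally.

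In case (LS), $\wh\sigma^2=n^{-1}\sum_i\ve_i^2+\Op(1/n)$. In case (R), consider the kernel $(2v)^{-1}\ind\{|e_{12}+m_{12}|\le v\}$ with $v=c_0n^{-1/2}$. The density of $e_{12}$ is even and has a bounded second derivative, so locally the mean is $\int f^2+\Op(1/n)$. The conditional mean given $O_1$ is $f(e_1)+\Op(n^{-1/2})$. The degenerate part is $\Op(n^{-3/4})$ by \eqref{ros}. The grid argument of Lemma \ref{L1} makes these bounds uniform at a cost $\Op(n^{-3/2}/v)$.
\end{proof}

\begin{lemma}\label{L3}
Suppose $\E(X\mid Z)$ is affine. For $t\in\Gamma\setminus\{\tau\}$, we have $b_3(t)\neq0$, and $M(t)=\tau+b_4(t)/b_3(t)$ lies strictly between $t$ and $\tau$.
\end{lemma}

\begin{proof}
By changing the signs of $Y$ and $Z$, we may take $\gamma>0$ and $t<\tau$. Write $m$ as $(\alpha-b_1)^\top\{X-\E(X\mid Z)\}$ plus a function of $Z$. Setting $b_1=\alpha$ and adjusting $b_2$ deletes the first term and changes the second by a constant. By Jensen's inequality given $(Z_1,Z_2)$, this does not increase $D$. Hence $b_1(t)=\alpha$, and $m=m(Z)$ at the minimizer.

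The function $\bar h(u)=\E h\{u-m(Z)\}$ is strictly increasing and has a zero $u_0$. The equation $U(b(t),t)=0$ and the oddness of $h$ show that $\E[\bar h\{m(Z)\}a(Z)]=0$ whenever $a$ is affine on each side of $t$. Now $\bar h(m)$ has the sign of $\psi=m-u_0$. So on either side of $t$, unless $\psi$ vanishes there, no nonzero affine $a$ can satisfy $a\psi\ge0$ throughout that side.

Write $\psi(z)=\gamma(z-\tau)_+-l_\mp(z)$ to the left and right of $t$, with $l_\mp$ affine. On the left, $\psi$ is itself affine, so $l_-=0$. On the right, $\psi$ is convex and nonzero, so $\{\psi<0\}$ is an interval. If that interval were empty or reached $t$ or $z_1$, a forbidden $a$ would exist. Hence it is $(a_1,a_2)$ with $t<a_1<a_2<z_1$.

Since $\psi$ bends only at $\tau$, we have $a_1<\tau<a_2$. Thus $l_+(a_1)=0$ and $l_+(a_2)>0$. Finally $l_+(z)-l_-(z)=b_3(t)(z-\tau)-b_4(t)$, so $b_3(t)>0$ and $M(t)=a_1\in(t,\tau)$.
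\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
By Lemmas \ref{L2}(i) and \ref{L3} and compactness, $M$ maps an admissible $\Gamma$ into its interior, and
\[
|M(t)-\tau|\le\min\{c|t-\tau|,\ C(t-\tau)^2\}\qquad\text{for some }c<1 .
\]
Also $\sup_\Gamma|M_n-M|\prec n^{-1/2}$. Thus w.o.p.\ the iterates stay in $\Gamma$, and $x_k=|t^{(k)}-\tau|$ satisfies $2Cx_k\le1/2$ after a bounded number of steps. From then on $x_{k+1}\le\max\{2Cx_k^2,\,2\sup|M_n-M|\}$. So $x_k\prec n^{-1/2}$ for all $k\ge\log_2\log n+O(1)$.

For those $k$, \eqref{contr} shows that $u_k=1+n|t^{(k)}-\wh\tau|$ satisfies $u_{k+1}\le n^{\delta/4}\sqrt{u_k}$ w.o.p. After a further number of steps depending only on $\delta$, $u_k\le n^\delta$ for good.\qed

\medskip
The other two theorems need a smoothing lemma. In it, the law of $(X,Z)$ and the functions $w$, $a$, $q$ may depend on $n$.

\begin{lemma}\label{L4}
Let $\xi=\ve w(X,Z)$, with $w$ uniformly bounded and $\E\xi^2=1$. Put $n_0=\lfloor n^{4/5}\rfloor$, $S=n^{-1/2}\sum_{i\le n}\xi_i$ and $S'=n^{-1/2}\sum_{i>n_0}\xi_i$. There is a function $\phi_n$ with $|\phi_n|\le Cn^{1/10}$ such that the following hold uniformly in $x$, where $\langle R\rangle=\E\{\phi_n(x-S')R\}$.

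(i) If $(R,S')$ is independent of $O_1,\dots,O_{n_0}$, then
\begin{align*}
P(S+n^{-1/2}R\le x)={}&\Phi(x)-n^{-1/2}\{\tfrac16\E\xi^3(x^2-1)\phi(x)+\langle R\rangle\}\\
&+O\{n^{-4/5}(1+\E R^2)\}.
\end{align*}

(ii) If $\E|a|(1+\xi^2)\le C$, then $\langle a(O_n)\rangle=\phi(x)\E a+o(1)$. If also $\E a=0$, then $\sqrt n\langle a(O_n)\rangle=x\phi(x)\E(a\xi)+o(1)$.

(iii) If $q$ is degenerate and $\E|q|(1+|\xi_1|+|\xi_2|)^3\le C$, then
\[
n\langle q(O_{n-1},O_n)\rangle=(x^2-1)\phi(x)\E(q\,\xi_1\xi_2)+o(1).
\]
\end{lemma}

\begin{proof}
The score $\ve$ has a density, and $P(|w|\ge c)\ge c$ for some $c>0$. So for each $u_0>0$, $\sup_{|u|\ge u_0}|\E\exp(iu\xi)|$ is bounded away from one. Under this condition and a bounded fourth moment, the law of a standardized sum of $k$ copies of $\xi$ is uniformly within $O(1/k)$ of
\[
\Phi(x)-\tfrac16k^{-1/2}\E\xi^3(x^2-1)\phi(x)
\]
(Petrov, 1975, Chapter VI). Put $s=\sqrt{n_0/n}$. Take $k=n_0$, evaluate this function at $x/s$, and let $\phi_n$ be its derivative in $x$. Then $|\phi_n'|\le Cs^{-2}$. Conditioning on $(R,S')$ and expanding in $R$ gives
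\[
P(S+n^{-1/2}R\le x)=P(S\le x)-n^{-1/2}\langle R\rangle+O\{n^{-4/5}(1+\E R^2)\}.
\]
The expansion with $k=n$ now gives (i).

Let $\wt\phi$ be the convolution of $\phi_n$ with the law of $S'$, after its last one or two terms are removed. By the Berry--Esseen theorem, replacing that law by a normal law changes $\wt\phi^{(j)}$ by at most $Cn^{-1/2}\|\phi_n^{(j+1)}\|_1\le Cn^{-1/2}s^{-j-1}$. This tends to zero for $j\le3$. Hence $\wt\phi^{(j)}\to\phi^{(j)}$ uniformly for $j\le 3$.

For (ii), expand $\wt\phi(x-\xi_n/\sqrt n)$ with a remainder of order two. For (iii), expand $\wt\phi\{x-(\xi_{n-1}+\xi_n)/\sqrt n\}$ with a remainder of order three. By degeneracy, only the term in $\xi_{n-1}\xi_n$ survives.
\end{proof}

\textit{Local coordinates.} Put $L=n^{1/100}$ and $\epsilon_n=n^{-1/11}$. For bounded $x$, define
\[
t_x=\tau+x\omega/\sqrt n,\qquad y=n\{M_n(t_x)-t_x\},\qquad \wh v=n(\wh\tau-t_x),
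\]
and $W(v)=(H/\gamma)\sum_i\ve_i\chi_{t_x,t_x+v/n,i}$. All estimates below are uniform in $x$. By \eqref{dM} and \eqref{contr}, for $|v|\le2L$,
\begin{equation}\label{loc}
n\{M_n(t_x+v/n)-t_x\}=y+W(v)+\Op(n^{-1/4}),\qquad y-\wh v\prec1+\sqrt{|\wh v|}.
\end{equation}

Let $I=\{i:n|Z_i-t_x|\le2L\}$ index the \emph{inside} observations. W.o.p.\ $|I|\le L^2$, and we condition on such an $I$. The $n'=n-|I|$ \emph{outside} observations are then i.i.d.\ and independent of the inside ones. We apply Lemma \ref{L4} to them, with $\xi=\ve w_{t_x}/\omega'$, where $\omega'$ is the standard deviation of $\ve w_{t_x}$ under the outside law. Their first $n_0$ members are called \emph{reserved}.

Form $Q'$ from $Q_n$ in three steps.
\begin{enumerate}
\item Delete the pairs that meet $I$. Since $\max_i|\sum_{j\neq i}q(O_i,O_j)|\prec\sqrt n$, this costs $\Op(L^2n^{-1/2})$.
\item Replace $q$ by its degenerate projection under the outside law. By H\"older's inequality, the conditional means removed are $\Op(L/n)$ and the overall mean is $\Op(L^2/n^2)$. This costs $\Op(Ln^{-1/2})$.
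\item Delete the pairs that contain a reserved observation. By Rosenthal's inequality, applied conditionally, this costs $\Op(\sqrt{n_0/n})$.
\end{enumerate}
So $Q'-Q_n\prec n^{-1/10}$. The same operations, with the same bound, apply to $\sqrt n$ times a linear term. By \eqref{M}, $|y-y'|\le\epsilon_n$ w.o.p., where
\begin{equation}\label{yp}
y'=\omega'\sqrt{n'}\,(S-x_n)+\sum_{i\in I}\ve_iw_{t_x,i}+Q',\qquad
x_n=\frac{x\omega\sqrt n-nB(t_x)}{\omega'\sqrt{n'}} .
\end{equation}
By \eqref{var} and \eqref{bias},
\begin{equation}\label{xn}
x_n=x+n^{-1/2}(c_4x^2-\kappa x|x|)+o(n^{-1/2}).
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}.}

\textit{Step 1: the limit process.} Let $W_\infty$ be a two-sided compound Poisson process with rate $g(\tau)$ and jumps distributed as $H\ve/\gamma$. Put $\mathcal A(v)=v-W_\infty(v)$, and let $N_\infty(a)$ be the number of solutions of $\mathcal A(v)=a$.

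Since $\mathcal A(v)/v\to1$, the number of returns of $\mathcal A$ to $0$ at positive times is finite. By the strong Markov property it is geometric. Rescale time and space by $g(\tau)$. A return after exactly $j$ jumps occurs if and only if $S_j>0$ and a unit Poisson process has $j$ points in $(0,S_j]$. So the mean number of returns is $\mu\in(0,\infty)$, and the probability of a return is $\pi_0$.

The process $\mathcal A$ has slope one between jumps. Counting each level at its $k$th last visit gives, for $k\geq1$,
\[
\int_{-L}^L\ind\{N_\infty(a)\ge k\}\,da=\int\ind\{|\mathcal A(v)|\le L\}\,\ind_{E_k(v)}\,dv,
\]
where $E_k(v)$ is the event of exactly $k-1$ returns to $\mathcal A(v)$ after time $v$. This event has probability $(1-\pi_0)\pi_0^{k-1}$. The indicators of $|\mathcal A(v)|\le L$ and $|v|\le L$ differ with probability at most $\min\{1,C(1+v^2)(|v|-L)^{-4}\}$, whose integral is $O(\sqrt L)$. Let $p_k^*$ denote the limit claimed for $P(N_n=k)$. Taking differences in $k$, we obtain
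\begin{equation}\label{avg}
\frac1{2L}\int_{-L}^LP\{N_\infty(a)=k\}\,da\to p_k^*,\qquad k\ge0 .
\end{equation}

\textit{Step 2: one window.} Let $N(a)$ count the solutions of $v-W(v)=a$ with $|v|\le2L$. This step function depends only on the inside data. Its jumps lie in the set $\mathcal E$ of one-sided values of $v-W(v)$ at the ends of the cells in the window, and $|\mathcal E|\le2|I|+2$.

Every fixed point is its own iterate. So by Theorem \ref{thm1} and \eqref{loc}, w.o.p.\ on $\{|y|\le L\}$ all fixed points lie in the window. A cell contains a fixed point exactly when it contains the value of $M_n$ on that cell. By \eqref{loc}, it follows that $N_n=N(y')$ unless $y'$ is within $2\epsilon_n$ of $\mathcal E$.

Condition on the inside data, with $|\sum_I\ve_iw_{t_x,i}|\le L^2$, which holds w.o.p. Apply Lemma \ref{L4}(i) to \eqref{yp} at two levels and subtract. Since $\langle1\rangle=\phi(x)+o(1)$, for $-2L\le a<a'\le2L$ we get
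\[
P(a<y'\le a'\mid\text{inside data})=\frac{(a'-a)\{\phi(x)+o(1)\}}{\omega\sqrt n}+O(n^{-3/4}).
\]
We use this on $O(L^2)$ intervals. The $2\epsilon_n$-neighborhoods of $\mathcal E$ and of $\pm L$ have total length $o(1)$. Hence
\[
P(N_n=k,\ |y|\le L)=\frac1{\omega\sqrt n}\Big[\phi(x)\int_{-L}^LP\{N(a)=k\}\,da+o(L)\Big].
\]
On $[-2L,2L]$, the laws of $W$ and $W_\infty$ differ by $O(Ln^{-1/2})$ in total variation, by (A4) and Poisson approximation of the binomial. Also $|\mathcal A(v)|>L$ for all $|v|>2L$ with probability tending to one. So \eqref{avg} gives
\begin{equation}\label{win}
P(N_n=k,\ |y|\le L)=\frac{2L}{\omega\sqrt n}\{\phi(x)p_k^*+o(1)\}.
\end{equation}

\textit{Step 3: moving the window.} Fix $K$ and put $\wh u=\sqrt n(\wh\tau-\tau)/\omega$. By \eqref{M} and \eqref{contr}, $\wh u$ is asymptotically standard normal. By \eqref{loc}, w.o.p.\ and within $[-K,K]$, the set of $x$ with $|y|\le L$ lies between two intervals centered at $\wh u$, each of length $\{2+o(1)\}L/(\omega\sqrt n)$. Integrating \eqref{win} over $|x|\le K$ therefore gives
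\[
P(N_n=k,\ |\wh u|\le K)\to p_k^*\{2\Phi(K)-1\}.
\]
Now let $K\to\infty$.

\textit{Step 4: small bends.} Let $s=g(\tau)H\sigma/|\gamma|\to\infty$. Let $f_j$ be the density of $S_j/(s\sqrt j)$, and let $\mathcal G_j$ be a gamma variable of shape $j+1$. The $j$th term of \eqref{mu} equals $(s\sqrt j)^{-1}\E f_j\{\mathcal G_j/(s\sqrt j)\}$.

The score has a bounded density and all moments. So the $f_j$ are uniformly bounded, and $\sup_u(1+u^2)|f_j(u)-\phi(u)|\to0$ (Petrov, 1975, Chapter VII). For $j=\lceil s^2v\rceil$, the $j$th term times $s^2$ thus tends to $v^{-1/2}\phi(\sqrt v)$. It is bounded by $Cv^{-1/2}\min(1,1/v)$, because $\E\mathcal G_j^{-2}=1/\{j(j-1)\}$ for $j\geq2$. Dominated convergence gives $\mu\to\int_0^\infty v^{-1/2}\phi(\sqrt v)\,dv=1$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3} for $T_n$.}

\textit{Step 1: a switching relation.} Let $|\zeta|\le L$ be a continuity point of $W$. Define
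\[
\Psi_a(v)=\int_\zeta^v\{u-W(u)-a\}\,du,\qquad
\Delta(a)=\min_{[\zeta,\zeta+L]}\Psi_a-\min_{[\zeta-L,\zeta]}\Psi_a .
\]
The first minimum is nonincreasing in $a$. It is negative and strictly decreasing for $a>\zeta-W(\zeta)$. The second is nondecreasing, and is negative and strictly increasing for $a<\zeta-W(\zeta)$. So $\Delta$ is continuous and strictly decreasing from $+\infty$ to $-\infty$. Call its zero $\Lambda(\zeta)$. For $|\zeta|>L$, set $\Lambda(\zeta)=\zeta$.

Put $W_\zeta(u)=W(\zeta+u)-W(\zeta)$. For $|\zeta|\le L$ we can write
\[
\Lambda(\zeta)=\zeta-W(\zeta)+\Lambda^\circ(W_\zeta),\qquad
|\Lambda^\circ(W_\zeta)|\le\sup_{|u|\le L}\{|W_\zeta(u)|-|u|\}.
\]
The bound holds because, beyond it, one of the two minima is zero and the other is negative.

Reflecting the design points of $[\zeta-L,\zeta+L]$ about $\zeta$ replaces $W_\zeta(u)$ by $-W_\zeta(-u)$. This exchanges the two minima and changes the sign of $\Lambda^\circ$. Given $I$, the joint density of the inside design points is within a factor $1+O(L^3/n)$ of the uniform density, which is invariant under the reflection. Also $|\Lambda^\circ|\le C\sum_I|\ve_i|$ and $\E\{W(\zeta)\mid I\}=0$. Hence, uniformly in $\zeta$,
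\begin{equation}\label{sym}
\E\{\Lambda(\zeta)\mid I\}=\zeta+O(L^5/n).
\end{equation}

We claim that for any random continuity point $\zeta\prec1$, w.o.p.,
\begin{equation}\label{switch}
\wh v\le\zeta\ \Rightarrow\ y\le\Lambda(\zeta)+\epsilon_n,\qquad
\wh v>\zeta\ \Rightarrow\ y\ge\Lambda(\zeta)-\epsilon_n .
\end{equation}
By \eqref{walk}, $\Lambda(\zeta)\prec1$. If $|y|>L/2$, then \eqref{loc} shows that $\wh v-\zeta$ and $y-\Lambda(\zeta)$ both have the sign of $y$.

If $|y|\le L/2$, then $|\wh v-\zeta|\le L$. By \eqref{dP} and \eqref{loc}, a positive multiple $\Psi$ of $P_n(t_x+v/n)-P_n(t_x+\zeta/n)$ has derivative within $\epsilon_n$ of $v-W(v)-y$ on the window. Thus $\Psi\le\Psi_{y-\epsilon_n}$ to the right of $\zeta$, and $\Psi\ge\Psi_{y-\epsilon_n}$ to the left. If the minimizer $\wh v$ of $\Psi$ is at most $\zeta$, then $\Delta(y-\epsilon_n)\ge0$. This is the first implication, and the second is symmetric.

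\textit{Step 2: expansion.} The event $T_n\le x$ is the event $\wh v\le\zeta_n$, where $\zeta_n=x\sqrt n(\sqrt n\,\SE-\omega)$. Apply the deletions above to the linear term in Lemma \ref{L2}(iii). This gives $\zeta'=xn^{-1/2}\sum a(O_i)$ with $|\zeta_n-\zeta'|\le\epsilon_n$ w.o.p. The sum is over unreserved outside observations, and $a$ is centered under their law. Almost surely $W$ is continuous at $\zeta'\pm\epsilon_n$. By \eqref{switch}, up to a negligible error, $P(T_n\le x)$ lies between the two probabilities
\[
P\{y'\le\Lambda(\zeta'\pm\epsilon_n)\pm3\epsilon_n\}.
\]
By \eqref{yp}, these events have the form $S+n'^{-1/2}R\le x_n$, with
\[
\omega'R=\sum_{i\in I}\ve_iw_{t_x,i}+Q'-\Lambda(\zeta'\pm\epsilon_n)\mp3\epsilon_n .
\]
Given $I$, the variable $R$ does not involve the reserved observations, and $\E R^2\le CL^4$. So Lemma \ref{L4}(i) applies with remainder $o(n^{-1/2})$.

To evaluate $\langle R\rangle$, first average over the inside data using \eqref{sym}. Lemma \ref{L4}(ii) and (iii) then give
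\[
\omega'\langle R\rangle=\langle Q'\rangle-\langle\zeta'\rangle+o(1)=\phi(x)\{c_5+c_6(x^2-1)-c_7x^2\}+o(1).
\]
This is $\phi(x)$ times an even polynomial, and so is the limit of the skewness term. Inserting \eqref{xn} into $\Phi(x_n)$ completes the proof.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3} for $\wt T_n$.}

\textit{Step 1: reduction.} Put $M^*(u)=\sqrt n\{M_n(t_u)-\tau\}/\omega$ and
\[
\ell(u)=n\{P_n(\tau)-P_n(t_u)\}/(\wh\lambda\wh\sigma^2),
\]
so that $\LR(\tau)=2\ell(\wh u)$. By Lemma \ref{L2},
\[
\ell'(u)=\{1+n^{-1/2}(J_n+c_8u)\}\{M^*(u)-u\}+\Op(n^{-3/4}),
\]
where $J_n$ is $\sqrt n$ times a linear term. The same lemma gives $M^*(u)-\wh u\prec n^{-1/4}$ and
\[
M^*(u)-M^*(u')\prec n^{-1/4}|u-u'|^{1/2}+n^{-1/2}.
\]
In particular $2\ell(\wh u)=\wh u^2+\Op(n^{-1/4}|\wh u|)$, so $\wt T_n=\wh u+\Op(n^{-1/4})$.

Let a bar denote an average over $u$ between $0$ and $x$, and define
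\[
\Xi=\bar M^*-x+n^{-1/2}\Big(\frac{xJ_n}2+\frac{c_8x^2}6\Big)+\frac{\{M^*(x)-\bar M^*\}^2}{2x}.
\]
We claim that w.o.p.\ $\wt T_n-x$ has the sign of $\Xi$ unless $|\Xi|\le n^{-3/5}$. Fix a small $\delta>0$. Both quantities equal $\wh u-x+\Op(n^{-1/4})$, so we may assume $|\wh u-x|\le n^{-1/4+\delta}$. Then $\wt T_n-x$ has the sign of $\{2\ell(\wh u)-x^2\}/(2x)$. Integrating $\ell'$ gives
\begin{align*}
\ell(x)&=x\bar M^*-x^2/2+n^{-1/2}(x^2J_n/2+c_8x^3/6)+\Op(n^{-3/4+\delta}),\\
\ell(\wh u)-\ell(x)&=\{M^*(x)-x\}^2/2+\Op(n^{-5/8+2\delta}).
\end{align*}
Since $\bar M^*-x=\Xi+\Op(n^{-1/2})$, it follows that
\[
\{2\ell(\wh u)-x^2\}/(2x)=\Xi+\Op(n^{-1/4+\delta}|\Xi|+n^{-5/8+2\delta}),
\]
which proves the claim.

\textit{Step 2: moments.} Let $\xi_u=\ve w_{t_u}/\omega$. By \eqref{dw} and \eqref{const},
\[
\E(\xi_u-\xi_{u'})^2=4\kappa|u-u'|n^{-1/2}+O(1/n).
\]
The averages of $|x-u|$ and $|u-u'|$ are $|x|/2$ and $|x|/3$. With \eqref{var}, this yields
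\begin{align*}
\E\bar\xi^{\,2}&=1+n^{-1/2}(c_9x-\tfrac23\kappa|x|)+O(1/n),\\
\E(\xi_x-\bar\xi)^2&=\tfrac43\kappa|x|\,n^{-1/2}+O(1/n).
\end{align*}
By \eqref{M} and \eqref{bias},
\[
\bar M^*=n^{-1/2}\sum_i\bar\xi_i+n^{-1/2}\big(\tfrac13\kappa x|x|+c_{10}x^2+Q_n/\omega\big)+\Op(n^{-3/4}).
\]
Also $n^{1/4}\{M^*(x)-\bar M^*\}=n^{-1/2}\sum_i\eta_i+\Op(n^{-1/4})$, where $\eta=n^{1/4}(\xi_x-\bar\xi)$. This variable is centered, $\E\eta^2\to\frac43\kappa|x|$, and
\begin{equation}\label{eta}
|\eta|\le C|\ve|\big(n^{1/4}|\chi_{\tau,t_x}|+n^{-1/4}\big).
\end{equation}

\textit{Step 3: expansion.} Apply Lemma \ref{L4} to the whole sample, with $\xi=\bar\xi/(\E\bar\xi^{\,2})^{1/2}$. Delete the reserved observations from $Q_n$, $J_n$ and $n^{-1/2}\sum_i\eta_i$, at a cost $\Op(n^{-1/10})$. Call the results $Q'$, $J'$ and $E'$. Up to a negligible error, $P(\wt T_n\le x)$ lies between the two probabilities $P\{S+n^{-1/2}(R\pm\epsilon_n)\le\wt x_n\}$, where
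\[
R=\frac{Q'}\omega+\frac{xJ'}2+\frac{E'^2}{2x},\qquad
\wt x_n=\frac{x-n^{-1/2}(\tfrac13\kappa x|x|+c_{11}x^2)}{(\E\bar\xi^{\,2})^{1/2}} .
\]
The terms in $x|x|$ cancel, so $\wt x_n=x+c_{12}x^2n^{-1/2}+O(1/n)$.

By \eqref{eta}, $\E R^2$ and $\E\eta^2(1+\xi^2)$ are bounded, and $\E|\eta|(1+|\xi|)^3\to0$. Lemma \ref{L4}(ii) with $a=\eta^2$ and Lemma \ref{L4}(iii) with $q=\eta_1\eta_2$ give $\langle E'^2\rangle=\frac43\kappa|x|\phi(x)+o(1)$. The other two parts of $R$ contribute $\phi(x)$ times even polynomials, as before. The only other term of order $n^{-1/2}$ in Lemma \ref{L4}(i) is thus $-\frac23\kappa\,\sgn(x)\phi(x)$.

Finally, \eqref{wald} and \eqref{lr} follow by subtracting the expansions at $z$ and $-z$. By their uniformity, any atom at $-z$ has mass $o(n^{-1/2})$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
By \eqref{ros}, a union bound and Lemma \ref{L2},
\[
K_n/n=2z\,g(\tau)\,\omega\,n^{-1/2}+\Op(n^{-3/4}).
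\]
Hence $\wh c=\kappa zn^{-1/2}+\Op(n^{-3/4})$. W.o.p., the two critical values are within $n^{-2/3}$ of $z+\kappa z^2n^{-1/2}$ and $z+\frac23\kappa n^{-1/2}$. The expansions \eqref{wald} and \eqref{lr} are locally uniform in $z$, and at these values their terms of order $n^{-1/2}$ cancel.\qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akahira, M., Takeuchi, K., 1981. \emph{Asymptotic Efficiency of Statistical Estimators}. Springer.

Bickel, P.J., G\"otze, F., van Zwet, W.R., 1986. The Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.} 14, 1463--1484.

Breiman, L., 1993. Hinging hyperplanes for regression, classification, and function approximation. \emph{IEEE Trans. Inform. Theory} 39, 999--1013.

Chan, K.S., 1993. Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \emph{Ann. Statist.} 21, 520--533.

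Erd\H os, L., Knowles, A., Yau, H.-T., 2013. Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

Feder, P.I., 1975a. On asymptotic distribution theory in segmented regression problems: identified case. \emph{Ann. Statist.} 3, 49--83.

Feder, P.I., 1975b. The log likelihood ratio in segmented regression. \emph{Ann. Statist.} 3, 84--97.

Ghosh, A., Pananjady, A., Guntuboyina, A., Ramchandran, K., 2022. Max-affine regression: parameter estimation for Gaussian designs. \emph{IEEE Trans. Inform. Theory} 68, 1851--1885.

Gin\'e, E., Lata\l a, R., Zinn, J., 2000. Exponential and moment inequalities for $U$-statistics. In: \emph{High Dimensional Probability II}. Birkh\"auser, 13--38.

Groeneboom, P., 1985. Estimating a monotone density. In: \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol. II, 539--555.

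Hahn, G., Banerjee, M., Sen, B., 2025. Parameter estimation and inference in a continuous piecewise linear regression model. arXiv:2503.06303.

Hansen, B.E., 2017. Regression kink with an unknown threshold. \emph{J. Bus. Econom. Statist.} 35, 228--240.

Hidalgo, J., Lee, J., Seo, M.H., 2019. Robust inference for threshold regression models. \emph{J. Econometrics} 210, 291--309.

Hinkley, D.V., 1969. Inference about the intersection in two-phase regression. \emph{Biometrika} 56, 495--504.

Hinkley, D.V., 1971. Inference in two-phase regression. \emph{J. Amer. Statist. Assoc.} 66, 736--743.

Hudson, D.J., 1966. Fitting segmented curves whose join points have to be estimated. \emph{J. Amer. Statist. Assoc.} 61, 1097--1129.

Jaeckel, L.A., 1972. Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.

Kanj, H., Lee, K., 2026. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959.

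Karlin, S., Studden, W.J., 1966. \emph{Tchebycheff Systems}. Interscience.

Knowles, M., Siegmund, D., Zhang, H., 1991. Confidence regions in semilinear regression. \emph{Biometrika} 78, 15--31.

Koul, H.L., Sievers, G.L., McKean, J.W., 1987. An estimator of the scale parameter for the rank analysis of linear models under general score functions. \emph{Scand. J. Statist.} 14, 131--141.

Muggeo, V.M.R., 2003. Estimating regression models with unknown break-points. \emph{Stat. Med.} 22, 3055--3071.

Muggeo, V.M.R., 2017. Interval estimation for the breakpoint in segmented regression: a smoothed score-based approach. \emph{Aust. N. Z. J. Stat.} 59, 311--322.

Petrov, V.V., 1975. \emph{Sums of Independent Random Variables}. Springer.

Pucar, P., Sj\"oberg, J., 1998. On the hinge-finding algorithm for hinging hyperplanes. \emph{IEEE Trans. Inform. Theory} 44, 1310--1319.

Siegmund, D., Zhang, H., 1994. Confidence regions in broken line regression. In: \emph{Change-point Problems}. IMS Lecture Notes 23, 292--316.

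Zhang, F., Li, Q., 2017. Robust bent line regression. \emph{J. Statist. Plann. Inference} 185, 41--55. arXiv:1606.02234.

Zhong, W., Wan, C., Zhang, W., 2022. Estimation and inference for multi-kink quantile regression. \emph{J. Bus. Econom. Statist.} 40, 1123--1139.

\endgroup

\end{document}
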